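# Short Proofs for Parallel Euclidean Minimum Spanning Trees and Hierarchical Spatial Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs of the main guarantees of Wang, Yu, Gu, and Shun (SIGMOD 2021) for Euclidean minimum spanning trees and HDBSCAN\*. We obtain the spanning tree in $O(n^2)$ work, $O(\log^2 n)$ depth, and $O(n\cdot\mathsf{minPts})$ space by keeping one edge per point and cone, with no spatial decomposition. We also prove the correctness of their notion of well-separation, under a weaker hypothesis and without case analysis. Finally, we show that the ordered dendrogram of a weighted tree can be read off after one ancestor search per vertex and one sort. This requires no recursion, tree contraction, or randomness. It gives the dendrogram and reachability plot in $O(n\log n)$ work and $O(\log n)$ depth, improving on their randomized depth bound of $O(\log^2 n\log\log n)$.

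## 1 Introduction

This paper concerns two ways of organizing $n$ points in a space of constant dimension into a hierarchy of clusters. Single-linkage clustering is determined by the Euclidean minimum spanning tree (EMST) [12]. HDBSCAN\* [8] is determined by a minimum spanning tree (MST) under a distance that is inflated in sparse regions, where a parameter $\mathsf{minPts}$ controls what counts as sparse. In both cases, the tree is then converted into a dendrogram or a reachability plot [2].

The main result of Wang et al. [15] is that this whole computation can be parallelized efficiently. They state it as five theorems in their Sections 3 and 4, which make the following three claims.

- **(I)** The EMST and the HDBSCAN\* MST can be found in $O(n^2)$ work and $O(\log^2 n)$ depth, the latter in $O(n\cdot\mathsf{minPts})$ space.
- **(II)** Under their relaxed notion of well-separation, one lightest edge from each well-separated pair suffices to obtain the HDBSCAN\* MST.
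- **(III)** The ordered dendrogram and reachability plot of a weighted tree can be found in $O(n\log n)$ expected work and $O(\log^2 n\log\log n)$ depth with high probability.

Their proof of (I) relies on (II) and on Callahan's parallel algorithms for well-separated pair decomposition (WSPD) and nearest neighbors [6]. Their proof of (II) compares two spanning trees through replacement edges, with two scenarios and a further split by type of separation. Their proof of (III) divides the edges at the median weight, contracts and regroups the subproblems, and shows by induction that the pieces are reassembled in the right order.

Later work has simplified dendrogram construction. Sao et al. [14] contract the tree recursively and recover the dendrogram by sorting chains of edges. Dhulipala et al. [11] give deterministic algorithms based on a theory of merging dendrograms. Their RCTT algorithm is the closest precedent for ours. It builds a rake-compress tree, lets each edge climb that tree until it meets a heavier edge, and sorts the edges that stop at the same place. We keep this pattern of climbing and sorting, and show that it works on the input tree itself.

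For the spanning tree, we use Yao's cone argument [16], applied to an ordered cone graph of the kind introduced by Bose et al. [5] (see also [1]). De Berg et al. [4] previously used $\Theta(\mathsf{minPts})$ edges per cone to approximate the HDBSCAN\* hierarchy. Our observation is that ordering the points by core distance gives the exact hierarchy with one edge per cone.

The contributions of this paper are:

- A proof of (I) that uses no WSPD, spatial tree, or nearest-neighbor structure, and holds for every value of $\mathsf{minPts}$ (Theorems 3.1 and 3.2).
- A proof of (II) by a single induction, under a weaker separation condition (Theorem 3.3).
- A direct proof of (III), with deterministic bounds and $O(\log n)$ depth (Theorem 4.2).

Section 2 gives definitions and lists the general-purpose primitives that we use. Section 3 proves (I) and (II), and Section 4 proves (III). No result of [15] is assumed. We do not revisit its experiments or the supplementary results in its appendix.

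## 2 Preliminaries

### 2.1 Problem Definitions

**EMST and HDBSCAN\*.** The input is a set $\mathcal P=\{p_1,\dots,p_n\}$ of $n\ge2$ points in $\mathbb R^D$, where $D$ is constant, and an integer $1\le\mathsf{minPts}\le n$. Let $d$ denote Euclidean distance. The *core distance* $\mathsf{cd}(u)$ is the $\mathsf{minPts}$-th smallest of $d(u,p_1),\dots,d(u,p_n)$. The *mutual reachability graph* $G_{MR}$ is the complete graph on $\mathcal P$ with weights

$$d_m(u,v)=\max\{\mathsf{cd}(u),\mathsf{cd}(v),d(u,v)\}.$$

When $\mathsf{minPts}=1$, all core distances are zero and an MST of $G_{MR}$ is an EMST. We therefore treat the two problems together.

**Dendrogram.** Let $T$ be an edge-weighted tree. We break ties among its edges by index, once and for all, and regard their weights as distinct. Start with isolated vertices and insert the edges of $T$ from lightest to heaviest. We call the connected components that arise *clusters*.

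The *dendrogram* is the binary tree recording this process. Its leaves are the vertices of $T$. Each edge is an internal node, whose children represent the two clusters that it merges. For HDBSCAN\*, each leaf is also labeled with its core distance, below which the point is noise.

**Reachability Plot.** Given a starting vertex $s$, Prim's algorithm on $T$ repeatedly follows the lightest edge from a visited vertex to an unvisited one. A dendrogram is *ordered* if its leaves, from left to right, appear in this visiting order. The *reachability plot* lists the vertices in the same order, each with the weight of the edge through which it was reached ($\infty$ for $s$).

An MST contains a lightest edge across every cut. Hence, when $T$ is an MST of $G_{MR}$, the value listed for $v$ is the least $d_m(u,v)$ over earlier vertices $u$, which agrees with the definition in [15].

### 2.2 Parallel Primitives

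We use the same model as [15]. *Work* counts operations, and *depth* is the length of the longest chain of dependent operations. Concurrent reads are allowed. So is WriteMin, a unit-cost concurrent write that keeps the smallest key. *Space* counts the shared-memory words in use at one time. As in [15], a distance that is computed and passed directly to WriteMin is not stored.

We use the following deterministic primitives on inputs of size $m$.

- **Sorting** takes $O(m\log m)$ work and $O(\log m)$ depth [10].
- **Rooting a tree**, and **numbering the leaves** of an ordered binary tree from left to right, take $O(m\log m)$ work and $O(\log m)$ depth using Euler tours [13].
- **Filtering** an array [13] and **selecting** the key of a given rank [9] take $O(m)$ work and space and $O(\log m)$ depth.
- **Borůvka's algorithm** finds an MST of a connected graph with $m$ edges in $O(\log m)$ rounds of WriteMin and pointer jumping. This takes $O(m\log^2 m)$ work, $O(\log^2 m)$ depth, and $O(m)$ space (see [13]).

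### 2.3 Relevant Techniques

**Covered Edges.** Let $H$ be a subgraph of $G_{MR}$ on all of $\mathcal P$. An edge $(u,v)$ of $G_{MR}$ is *covered* if $H$ has a path from $u$ to $v$ on which every edge weighs at most $d_m(u,v)$. Edges of $H$ are covered. By concatenating paths, $(u,v)$ is also covered whenever $u$ and $v$ are joined by a walk of covered edges, each weighing at most $d_m(u,v)$. The following criterion is standard.

**Lemma 2.1.** *If every edge is covered, then every MST of $H$ is an MST of $G_{MR}$.*

*Proof.* Run Kruskal's algorithm on $G_{MR}$, breaking ties in favor of $H$. An edge outside $H$ is examined after all edges of its covering path, so it is rejected. Thus $H$ contains an MST of $G_{MR}$, and the MSTs of the two graphs have equal weight. ∎

**Cones.** For a nonzero $z\in\mathbb R^D$, let $\mathsf{cone}(z)$ be the vector $Dz/\|z\|$ with each coordinate rounded down. This label takes at most $(2D+1)^D=O(1)$ values. Section 3.1 needs only the following geometric fact, which underlies Yao's construction [16].

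**Lemma 2.2.** *Let $u,x,v$ be distinct points with $\mathsf{cone}(x-u)=\mathsf{cone}(v-u)$ and $d(u,x)\le d(u,v)$. Then $d(x,v)<d(u,v)$.*

*Proof.* The unit vectors along $x-u$ and $v-u$ differ by less than $1/D$ in each coordinate. They are therefore at distance less than $1$, so the cosine of their angle exceeds $1/2$. With $a=d(u,x)$ and $b=d(u,v)$, the law of cosines gives $d(x,v)^2<a^2+b^2-ab\le b^2$. ∎

## 3 Parallel EMST and HDBSCAN\*

### 3.1 A Cone-Based Algorithm

Yao connects each point to its nearest neighbor in each cone. An omitted edge then has a detour through that neighbor. Under $d_m$, the detour can be too heavy, because the neighbor may have a large core distance. Algorithm 1 avoids this by letting a point choose only among points whose core distance is at most its own.

> **Algorithm 1: MST of the mutual reachability graph**
>
> 1. Compute all core distances.
> 2. For each point $u$ and label $c$, consider the points $x\ne u$ with $\mathsf{cone}(x-u)=c$ and $\mathsf{cd}(x)\le\mathsf{cd}(u)$. If there are any, choose one minimizing $d(u,x)$, and add $(u,x)$ to $H$.
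> 3. Return an MST of $H$ under the weights $d_m$.

**Theorem 3.1.** *Algorithm 1 returns an MST of $G_{MR}$.*

*Proof.* By Lemma 2.1, it suffices to show that every edge $(u,v)$ is covered. We use induction on the edges in increasing order of Euclidean length.

Name the endpoints so that $\mathsf{cd}(v)\le\mathsf{cd}(u)$. Then $v$ is a candidate for $u$ under the label $\mathsf{cone}(v-u)$. Let $x$ be the candidate chosen. If $x=v$, we are done. Otherwise, $d(u,x)\le d(u,v)$, and Lemma 2.2 gives $d(x,v)<d(u,v)$. None of the three points has core distance above $\mathsf{cd}(u)$, so

$$\max\{d_m(u,x),\,d_m(x,v)\}\le\max\{\mathsf{cd}(u),\,d(u,v)\}=d_m(u,v).$$

The edge $(u,x)$ is in $H$, and $(x,v)$ is covered by induction. Hence $(u,v)$ is covered. ∎

**Theorem 3.2.** *In constant dimension, an MST of $G_{MR}$ can be computed deterministically in $O(n^2)$ work, $O(\log^2 n)$ depth, and $O(n\cdot\mathsf{minPts})$ space. In particular, an EMST can be computed in the same work and depth and $O(n)$ space.*

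*Proof.* For Step 2, allocate one cell for each point and label. Every ordered pair $(u,x)$ with $x\neq u$ and $\mathsf{cd}(x)\le\mathsf{cd}(u)$ applies WriteMin to the cell $(u,\mathsf{cone}(x-u))$, using the key $d(u,x)$ tagged with the index of $x$. This takes $O(n^2)$ work, $O(1)$ depth, and $O(n)$ space. The graph $H$ has $O(n)$ edges, so Borůvka's algorithm performs Step 3 within the stated bounds.

Step 1 is a selection problem for each point $u$, and the only issue is to avoid storing all $n$ distances. We use the folklore device of pruning blocks by their minima. Let $k=\mathsf{minPts}$ and $r=\lceil\log_2(n/k)\rceil$. View the distances from $u$ as an implicit list, padded with $\infty$ to length $k2^r<2n$, with ties broken by position. Divide the list into $k$ blocks of length $2^r$, storing only their endpoints. Then repeat the following $r$ times: halve every block, find the minimum of each half by WriteMin, and keep the $k$ halves with the smallest minima.

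A discarded entry exceeds $k$ retained minima, so it is not among the $k$ smallest entries. After $r$ rounds exactly $k$ entries remain, and the largest of them is $\mathsf{cd}(u)$.

Each round selects and filters among $2k$ minima. It takes $O(k)$ space, $O(\log n)$ depth, and work linear in the number of surviving entries. That number halves in each round. Each point therefore costs $O(n)$ work, $O(\log^2 n)$ depth, and $O(k)$ space, and we process all points in parallel. ∎

The nearest-neighbor computation in [15] costs $O(\mathsf{minPts}\cdot n\log n)$ work, which is within the quadratic bound when $\mathsf{minPts}=O(n/\log n)$. The proof above needs no such restriction.

### 3.2 Well-Separated Pairs

Algorithm 1 examines every pair of points, whereas the WSPD-based implementation in [15] avoids most pairs in practice. The correctness of its edge set is therefore of separate interest, and we prove it next.

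Fix a rooted binary tree with leaf set $\mathcal P$, such as a $k$d-tree, and identify each node with the set of points below it. Each node $A$ has a bounding ball of diameter $A_{\mathsf{diam}}$. Let $d(A,B)$ be the distance between the balls of $A$ and $B$. Let $\mathsf{cd}_{\min}(A)$ and $\mathsf{cd}_{\max}(A)$ be the smallest and largest core distances in $A$. A *pair decomposition* is a family of pairs of disjoint nodes such that any two distinct points lie on opposite sides of some pair.

Wang et al. construct a pair decomposition in which each pair $(A,B)$ is *geometrically-separated*,

$$d(A,B)\ge\max\{A_{\mathsf{diam}},B_{\mathsf{diam}}\},$$

or *mutually-unreachable*,

$$\max\{d(A,B),\mathsf{cd}_{\min}(A),\mathsf{cd}_{\min}(B)\}\ge\max\{A_{\mathsf{diam}},B_{\mathsf{diam}},\mathsf{cd}_{\max}(A),\mathsf{cd}_{\max}(B)\}.$$

Each of these conditions implies

$$\max\{A_{\mathsf{diam}},B_{\mathsf{diam}}\}\le\max\{d(A,B),\mathsf{cd}_{\min}(A),\mathsf{cd}_{\min}(B)\}.\tag{1}$$

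This inequality alone lets the Euclidean argument of Callahan and Kosaraju [7] carry over to $d_m$.

**Theorem 3.3.** *Consider a pair decomposition in which every pair satisfies (1). For each pair $(A,B)$, let $H$ contain an edge between $A$ and $B$ that minimizes $d_m$, with ties broken arbitrarily. Then every MST of $H$ is an MST of $G_{MR}$.*

*Proof.* We show that every edge $(u,v)$ is covered, by induction on the size of the smallest node $C$ containing both $u$ and $v$. Take a pair $(A,B)$ with $u\in A$ and $v\in B$, and let $(a,b)\in A\times B$ be its edge in $H$. Put $t=d_m(u,v)$.

The choice of $(a,b)$ gives $d_m(a,b)\le t$, so $u,a,b,v$ all have core distance at most $t$. Each term on the right of (1) is at most $t$, so $d(u,a)\le t$ and $d(b,v)\le t$. Thus every step of the walk $u,a,b,v$ weighs at most $t$, where we omit a step whose endpoints coincide.

The middle step is in $H$. Each of $A$ and $B$ contains exactly one of $u$ and $v$, so both are proper descendants of $C$. The other steps lie within $A$ or $B$, and are covered by induction. Hence $(u,v)$ is covered, and Lemma 2.1 applies. ∎

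In particular, the $\mathsf{cd}_{\max}$ terms can be dropped from the separation test of [15].

## 4 Dendrogram and Reachability Plot

In this section, $T$ is any weighted tree on $n\ge2$ vertices, rooted at the starting vertex $s$. For $v\ne s$, let $p(v)$ be the parent of $v$, let $e_v=(p(v),v)$, and let $w(v)$ be the weight of $e_v$. We set $p(s)=s$ and $w(s)=\infty$.

### 4.1 Ordered Dendrogram

We order the children of each dendrogram node as in [15], with the side nearer to $s$ on the left. Zhu and Stuetzle [17] relate Prim's order to the dendrogram by examining the heaviest edge and recursing. Their reasoning can be applied directly at every node.

**Lemma 4.1.** *At each node $e_v$ of the dendrogram, place the cluster containing $p(v)$ on the left and the cluster containing $v$ on the right. The resulting dendrogram is ordered.*

*Proof.* Let $L$ and $R$ be the left and right clusters at $e_v$. The cluster $R$ lies in the subtree of $T$ rooted at $v$, so Prim's algorithm visits none of it before choosing $e_v$.

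When $e_v$ is chosen, $p(v)\in L$ has been visited. The cluster $L$ is connected by edges lighter than $e_v$. If it still had an unvisited vertex, one of these edges would join a visited vertex to an unvisited one, and $e_v$ would not be chosen. Hence all of $L$ is visited before any of $R$.

Applying this at the lowest common ancestor of any two leaves shows that they are visited in left-to-right order. ∎

### 4.2 A Non-Recursive Algorithm

**Heavier Ancestors.** The sequential algorithm uses union-find to discover which clusters an edge merges. Once $T$ is rooted, this can be determined separately for each edge. For $v\ne s$, define

$$h(v)=\text{the nearest proper ancestor } u \text{ of } v \text{ with } w(u)>w(v).$$

This ancestor exists because $w(s)=\infty$. Algorithm 2 builds the dendrogram from $h$.

> **Algorithm 2: Ordered dendrogram**
>
> 1. Root $T$ at $s$, and compute $h(v)$ for every $v\ne s$.
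> 2. Sort the vertices $v\ne s$ by the key $(h(v),w(v))$. For each vertex $u$, this gives the list $v_1,\dots,v_t$ of vertices with $h(v_i)=u$, in increasing order of weight. Let $\mathsf{last}(u)$ be the node $e_{v_t}$, or the leaf $u$ if the list is empty.
> 3. For each entry $v_i$ of the list of each $u$, set the children of $e_{v_i}$. The left child is the leaf $u$ if $i=1$, and $e_{v_{i-1}}$ otherwise. The right child is $\mathsf{last}(v_i)$.
> 4. Return the tree with root $\mathsf{last}(s)$.

**Example.** Let $T$ have edges $(s,a),(a,b),(b,c),(s,f),(b,g)$ with weights $4,1,3,2,5$, respectively. Then $h(b)=h(c)=a$ and $h(f)=h(a)=h(g)=s$. The list of $a$ is $b,c$, which produces the subtree $((a\;b)\;c)$. The list of $s$ is $f,a,g$, which produces

$$\Big(\big((s\;f)\;\;((a\;b)\;c)\big)\;\;g\Big).$$

The leaves $s,f,a,b,c,g$ are in Prim's order, and the reachability plot has values $\infty,2,4,1,3,5$.

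**Theorem 4.2.** *Given a weighted tree on $n$ vertices and a starting vertex $s$, the ordered dendrogram and reachability plot can be computed deterministically in $O(n\log n)$ work and $O(\log n)$ depth.*

*Proof.* We first prove correctness by following the insertion process that defines the dendrogram. Call the vertex of a cluster nearest to $s$ its *top*. From any vertex of a cluster, we reach the top by climbing inserted edges for as long as possible.

Just before $e_v$ is inserted, the inserted edges are exactly those of weight less than $w(v)$. The climb from $v$ therefore stops at $v$, and the climb from $p(v)$ stops at $h(v)$. With the ordering of Lemma 4.1, this shows:

> The edge $e_v$ merges the cluster with top $h(v)$, on the left, and the cluster with top $v$, on the right. Their union has top $h(v)$.

Now fix a vertex $u$ with list $v_1,\dots,v_t$. The cluster with top $u$ begins as the leaf $u$. It is enlarged by exactly the edges $e_{v_1},\dots,e_{v_t}$, in that order, and is the left child each time. It is then represented by $\mathsf{last}(u)$. If $u=s$, it is now the whole tree. Otherwise $e_u$ is inserted later, since $w(u)>w(v_i)$ for all $i$, and takes this cluster as its right child. These are exactly the pointers set in Step 3, so the output is the ordered dendrogram.

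We next compute $h$ using standard jump pointers (see, e.g., [3]). Let $\ell=\lfloor\log_2 n\rfloor$. For every vertex $x$, set $J_0(x)=p(x)$ and $M_0(x)=w(x)$, and for $0\le i<\ell$ set

$$J_{i+1}(x)=J_i(J_i(x)),\qquad M_{i+1}(x)=\max\{M_i(x),\,M_i(J_i(x))\}.$$

Then $M_i(x)$ is the largest weight among the first $2^i$ terms of $x,p(x),p(p(x)),\dots$, and $J_i(x)$ is the next term. Each level of these tables takes $O(n)$ work and $O(1)$ depth.

To find $h(v)$, start at $x=p(v)$. For $i=\ell,\dots,0$, replace $x$ by $J_i(x)$ if $M_i(x)<w(v)$. If $h(v)$ is currently $\Delta$ edges above $x$, this test succeeds exactly when $2^i\le\Delta$. Initially $0\le\Delta<2^{\ell+1}$, so $0\le\Delta<2^i$ after iteration $i$, and the search ends at $h(v)$. Running all searches in parallel takes $O(n\log n)$ work and $O(\log n)$ depth.

Rooting and sorting have the same bounds. After sorting, each entry inspects its two neighbors in the array, which determines $\mathsf{last}$ and then all child pointers in $O(n)$ work and $O(1)$ depth. Finally, we number the leaves from left to right and write $(v,w(v))$ at the position of leaf $v$. Prim's algorithm reaches each $v\ne s$ through $e_v$, so this is the reachability plot. ∎

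**Comparison with Previous Proofs.** Algorithm 2 can be viewed as RCTT [11] for a contraction that only removes leaves, so that the contraction tree is the rooted input. RCTT keeps its climbs short by also compressing paths, in a direction dictated by the weights. The contraction-based proofs in [11] consequently need a parallel tree contraction algorithm, a theorem on merging dendrograms, and separate analyses of the rake and compress operations. Jump pointers make long climbs cheap, so none of these is needed here. The recursive subproblems of [14, 15] are likewise unnecessary.

Our tables occupy $O(n\log n)$ words; the dendrogram theorems of [15] assert no space bound. We do not recover the finer work bound of [11], which is $O(n\log\eta)$ for a dendrogram of height $\eta$.

## 5 Conclusion

We have reproved the main guarantees of Wang et al. from three observations. A cone neighbor with no larger core distance always gives a valid detour. Both forms of well-separation imply one inequality, which is all that correctness requires. In a rooted tree, each edge joins the cluster below it to the cluster whose top is its nearest heavier ancestor. Together, Theorems 3.2 and 4.2 compute the single-linkage and HDBSCAN\* hierarchies, with their reachability plots, deterministically in $O(n^2)$ work and $O(\log^2 n)$ depth.
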